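# From Conditioning to Recovery: Sharp Thresholds for Incoherent Frames and the Modulated Wideband Converter

Claude

*Autonomous unpublished manuscript*

*Abstract*—The expected restricted isometry property indicates that fixed sign patterns make the modulated wideband converter well conditioned, but it does not guarantee recovery. We determine the asymptotic number of channels that basis pursuit needs. Let the sensing matrix be any fixed, incoherent, nearly tight frame of size $m\times M$, with $M/m$ larger than every power of $\ln M$, and put $K^*=m/\ln(M/m)$. For a random support and random complex phases, recovery succeeds below sparsity $K^*$ and fails above it, as for a Gaussian matrix. Below $K^*/2$, every signal on the random support is recovered, whatever its values, and this threshold is exact for real frames. We then prove that the converter meets the hypotheses for *every* choice of $M^{1/2+\varepsilon}\le m\le M^{1-\varepsilon}$ patterns from a Gold family.

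*Index Terms*—Basis pursuit, compressed sensing, Gold codes, modulated wideband converter, phase transition.

## I. INTRODUCTION

Each channel of the modulated wideband converter (MWC) is a piece of hardware with a fixed sign pattern [1]. A designer therefore needs to know how many channels suffice for the patterns that are actually installed. Mishali and Eldar [2] found that the existing guarantees either concern random matrices or carry prohibitive constants. They introduced the expected restricted isometry property (ExRIP), which moves the randomness to the signal, and observed that Gold codes score as well as random patterns. They left open the step from this conditioning measure to recovery by basis pursuit.

In this paper, we take that step and find the exact constant. Section II recalls the model, and Section III reviews the known guarantees. For fixed matrices with $m\ll M$, the guarantees that reach nearly linear sparsity assume random signs and involve $\ln M$, whereas a Gaussian matrix needs only $\ln(M/m)$.

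Section IV removes both limitations. Our first theorem applies to all incoherent tight frames in this regime. It gives matching thresholds for success and failure, and shows that for real frames the worst signs cost asymptotically no more measurements than random signs. Our second theorem applies this result to arbitrary sets of Gold sequences. The proofs are in the appendices.

## II. THE MODULATED WIDEBAND CONVERTER

### A. Sensing

The MWC mixes its input with $m$ periodic sign waveforms, each having $M$ signs per period, and then filters and samples at a low rate. Let $S\in\{\pm1\}^{m\times M}$ hold the patterns and let $F$ be the unnormalized DFT matrix. As in [2], we discard a known diagonal factor and study

$$\Phi=SF/\sqrt{mM},\tag{1}$$

with columns $\phi_j$. The quality measures $\alpha$ and $\beta$ of [2] can be written as

$$m\alpha(S)=1+\frac1m\Big\|\frac mM\Phi\Phi^*-I\Big\|_F^2,\qquad M\beta(S)=1+\frac1M\sum_j(\|\phi_j\|^2-1)^2 .$$

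Thus they measure how far $\Phi$ is from a unit-norm tight frame.

### B. Reconstruction

Let $u\in\mathbb C^M$ be supported on a set $T$ of size $K$. Given $y$ with $\|y-\Phi u\|_2\le\sigma$, basis pursuit (BP) solves

$$\min_w\|w\|_1\quad\text{s.t.}\quad\|y-\Phi w\|_2\le\sigma .\tag{2}$$

We say that BP *recovers* $u$ if $u$ is the unique solution when $\sigma=0$. The *phases* of $u$ are $s_l=u_l/|u_l|$ for $l\in T$. In the ExRIP model, $T$ is uniformly distributed and the nonzeros are i.i.d.

## III. KNOWN RECOVERY GUARANTEES

### A. Worst-Case Guarantees

Coherence bounds apply to fixed matrices, but they stop at $K=O(\sqrt m)$ [3]. Restricted isometry bounds reach nearly linear sparsity for randomly drawn matrices [4], [5].

### B. Statistical Guarantees

Tropp [6] and Candès and Plan [7] treat fixed incoherent tight frames with random supports and random signs. They allow $K\le cm/\ln M$. Related statistical isometry properties are studied in [8], [9]. Chen et al. [10] allow arbitrary values on a random support when the matrix consists of a fixed fraction of randomly chosen rows of a flat unitary matrix. None of these results locates a threshold.

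### C. Phase Transitions

For Gaussian matrices, as $m/M\to0$, the threshold is asymptotic to $K^*/2$ in the real case [11] and to $K^*$ in the complex case [12], where

$$K^*=\frac{m}{\ln(M/m)} .$$

Monajemi et al. [13] observed Gaussian transitions in experiments with deterministic frames. Universality theorems for structured matrices appear in [14] and, for BP with fixed matrices and random phases, in [15]. They concern the regime in which $K$, $m$ and $M$ are proportional. We treat high compression, $m\ll M$, and also allow adversarial values.

**TABLE I: Guarantees for BP on a random support**

| Source | Matrix | Regime | Values | Sparsity |
|---|---|---|---|---|
| [6], [7] | fixed | general | random | $cm/\ln M$ |
| [10] | random rows | $m\asymp M$ | arbitrary | $cm$ |
| [15] | fixed | $m\asymp M$ | random | Gaussian curve |
| This paper | fixed | $m\ll M$ | random complex | $K^*$, exact |
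| This paper | fixed | $m\ll M$ | arbitrary | $K^*/2$, exact for real $\Phi$ |

## IV. THE NUMBER OF CHANNELS

### A. The Recovery Threshold

We consider sequences of matrices with $M\to\infty$, and write

$$L=\ln M,\qquad\lambda=\ln(M/m).$$

A quantity is *negligible* if it is $O(L^{-k})$ for every fixed $k$.

*Definition 1:* A sequence of matrices $\Phi\in\mathbb C^{m\times M}$ is *regular* if there are a negligible $\mu$ and a set $X$ of at most $e^{o(\lambda)}$ columns such that:

1. $m/M\le\mu$ and $\|\frac mM\Phi\Phi^*-I\|\le\mu$;
2. $|(\Phi^*\Phi-I)_{jl}|\le\mu$ unless both $j$ and $l$ belong to $X$;
3. the columns in $X$ have norm at most $4$.

Every unit-norm tight frame with negligible coherence and negligible $m/M$ is regular, with $X$ empty. The exceptional set is needed only to accommodate arbitrary sets of Gold sequences.

*Theorem 1:* Let $\Phi$ be regular, let $T$ be a uniformly random set of $K$ columns, and fix $\varepsilon>0$. Each of the following holds with probability tending to one.

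**(a) Arbitrary values.** If $K\le(1-\varepsilon)K^*/2$, then BP recovers every vector supported on $T$. More generally, if $K\le\kappa K^*$ for a fixed $\kappa$, then

$$\|h_T\|_1\le(\sqrt{2\kappa}+\varepsilon)\,\|h_{T^c}\|_1\qquad\text{for all }h\in\ker\Phi.\tag{3}$$

**(b) Random complex phases.** Let the phases of $u$ be i.i.d. and independent of $T$, with $\mathbb Es_l=\mathbb Es_l^2=0$. If $K\le(1-\varepsilon)K^*$, then BP recovers $u$. If $K\ge(1+\varepsilon)K^*$, then $u$ is not a minimizer.

**(c) Real frames.** If $\Phi$ is real, $u$ has independent uniform signs, and $K\ge(1+\varepsilon)K^*/2$, then $u$ is not a minimizer.

In the cases of recovery, every solution $\hat u$ of (2) satisfies $\|\hat u-u\|_1\le C_\varepsilon\sqrt m\,\sigma$.

Part (b) covers both the complex normal and the complex uniform distributions of [2]. Equivalently, BP needs $(1+o(1))K\ln(M/K)$ channels. Parts (a) and (c) show that a real frame has the same threshold for random and for worst-case signs.

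Part (a) also serves the multiple measurement problem that the MWC solves in practice. Let $Z$ be a matrix with $\Phi Z=0$. Apply (3) to $Zg$, where $g$ is a standard complex Gaussian vector, and average over $g$. This gives (3) for the sum of the row norms of $Z$ (cf. [16]). Hence mixed $\ell_{2,1}$ minimization recovers every matrix whose nonzero rows lie in $T$.

Dependent supports can be handled as well. A real multiband signal occupies pairs of adjacent slices and their mirror images. Suppose accordingly that the support is a union of four sets, each uniformly distributed and of size at most $K^*/99$, with any dependence among them. By (3), each set carries less than $1/8$ of the $\ell_1$ norm of any nonzero null vector, so recovery again holds for all values.

### B. Choosing the Sign Patterns

Let $q=2^n$ with $n$ odd, and let $M=q-1$. Fix a generator $g$ of $\mathbb F_q^*$ and put $\psi(x)=(-1)^{\operatorname{Tr}x}$. We use the Gold sequences [17] with decimation three,

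$$S_{a,t}=\psi(g^{3t}+ag^t),\qquad a\in\mathcal A,\quad 0\le t<M,\tag{4}$$

where $\mathcal A\subset\mathbb F_q$ has $m$ elements.

*Theorem 2:* Let $\Phi$ be given by (1) and (4), with $m/M$ negligible.

1. If $\sqrt M/m$ is negligible, then $\Phi$ is regular for every choice of $\mathcal A$.
2. If $1/m$ is negligible, then $\Phi$ is regular, with $X$ empty, for all but a vanishing fraction of the sets $\mathcal A$.

In the first range, no search or randomization is needed. For example, $\mathcal A=\{1,g,\dots,g^{m-1}\}$ has exactly the Gaussian threshold.

Some lower bound on $m$ is necessary in part 1. If $3\mid n$ and $\mathcal A=\mathbb F_Q$ with $Q=q^{1/3}$, every row of $S$ is invariant under $t\mapsto Qt$. Then $\phi_j=\phi_{Qj}$, and most $1$-sparse vectors cannot be identified. The same invariance affects the small Kasami set, for even $n$ and $Q=\sqrt q$, when its sequences share a phase of the underlying maximal sequence. Its ExRIP bound in [2] is nevertheless positive. The ExRIP alone therefore cannot imply recovery.

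Our results are asymptotic and do not certify the small dimensions simulated in [1]. They do not cover ratios $M/m$ bounded by a power of $\ln M$. For complex frames, the threshold for arbitrary values is located only between $K^*/2$ and $K^*$.

## APPENDIX A. THE NULL SPACE ON A RANDOM SUPPORT

Constants $C,c>0$ may depend on fixed parameters, and $M$ is large. Put $H=\Phi^*\Phi-I$, so that $Hh=-h$ on $\ker\Phi$. Regularity gives

$$\|He_j\|_2^2\le Ce^\lambda\ \text{ for all }j,\qquad\|He_j\|_2^2=(1+o(1))e^\lambda\ \text{ for }j\notin X.\tag{5}$$

Comparing the second relation with $M\mu^2$ shows that $1/m$ is negligible, so $K^*\to\infty$. Also, $e^{-c\lambda}$ is negligible for every fixed $c>0$.

In this appendix, $T$ contains each $l\notin X$ independently with probability $\delta=\kappa e^{-\lambda}/\lambda$, where $\kappa$ is fixed. Since $|H_{jl}|\le\mu$ for these $l$, Bernstein's inequality and a union bound give, with probability tending to one,

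$$\sum_{l\in T}|H_{jl}|^2\le\begin{cases}(\kappa+o(1))/\lambda,&j\notin X,\\ C/\lambda,&j\in X.\end{cases}\tag{6}$$

For a vector $s$, define

$$v_j(s)=\max_{|\omega|=1}\sum_l\big(\operatorname{Re}(\omega H_{jl}s_l)\big)^2 .$$

*Proposition 1:* Fix $\kappa,\tau,\varepsilon>0$. With probability tending to one,

$$|\langle s,h\rangle|\le\tau\|h_{T^c}\|_1+\varepsilon\|h\|_1\tag{7}$$

holds simultaneously for all $h\in\ker\Phi$ and all $s$ supported on $T$ that satisfy $\|s\|_\infty\le1$ and $\max_{j\notin X}v_j(s)\le\tau^2/(2\lambda)$.

Here $s$ and $h$ may be chosen by an adversary who sees $T$. We reveal the elements of $T$ in decreasing order of $|h_l|$. The adversary's choices leak too little information to predict the next locations. The locations can therefore supply the randomness that the signs supply in [6], [7].

### A. Containers for Large Coordinates

The following lemma bounds the leak. It uses Maurey's empirical method, as in [4].

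*Lemma 1:* For $0<b\le\mu$, there is a family of at most $\exp(1/(bL^2))$ sets, each of size at most $L^7e^\lambda/b$, with the following property. For every $h\in\ker\Phi$ with $\|h\|_1\le1$, some member contains $\{l\notin X:|h_l|>b\}$.

*Proof:* The vector $h/2$ is a convex combination of $0$, $\pm e_j$ and $\pm\mathrm ie_j$. Let $w$ be the average of $N=\lceil1/(bL^5)\rceil$ independent samples from this combination, and put $Y=Hw$. Then $\mathbb EY=-h/2$.

Suppose that $l\notin X$ and $|h_l|>b$. The variable $Y_l$ is a sum of independent terms of modulus at most $\mu/N\le b$. If $V$ is its variance, then

$$\mathbb E|Y_l-\mathbb EY_l|^4\le3V^2+4b^2V .$$

Since $\mathbb E|Y_l|^2\ge b^2/4$, it follows that $\mathbb E|Y_l|^4\le C(\mathbb E|Y_l|^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|Y_l|\ge b/4)\ge c$.

On the other hand, $|Y_l|\ge b/4$ requires $|h_l|\ge b/4$ or $|Y_l-\mathbb EY_l|\ge b/8$. By (5), the expected number of such $l$ is at most

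$$\frac4b+\frac{Ce^\lambda}{Nb^2}\le\frac{CL^5e^\lambda}{b}.$$

Take the union of the sets $\{l:|Y_l|\ge b/4\}$ over $\lceil CL\rceil$ independent trials. With positive probability it contains all the required indices and has size at most $L^7e^\lambda/b$. The union is determined by the samples, for which there are at most $(4M+1)^{N\lceil CL\rceil}\le\exp(1/(bL^2))$ choices. ∎

### B. Proof of Proposition 1

Round the real and imaginary parts of $s$ toward zero to multiples of $1/L$. Under (6), this changes $\sqrt{v_j(s)}$ by $o(\lambda^{-1/2})$ and $\langle s,h\rangle$ by $o(\|h\|_1)$. After adjusting $\tau$ and $\varepsilon$, it suffices to consider $s$ on this grid.

Let $\mathcal E$ be the event that (6) holds and some admissible pair violates (7). On $\mathcal E$, choose such a pair as a function of $T$, with $\|h\|_1=1$. Off $\mathcal E$, put $s=h=0$. We prove that, for every fixed $\eta>0$,

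$$\mathbb E|\langle s,h\rangle|\le\tau\,\mathbb E\|h_{T^c}\|_1+(6+4\tau)\eta+o(1).\tag{8}$$

This gives $\varepsilon\,\mathbb P(\mathcal E)\le(6+4\tau)\eta+o(1)$, and hence $\mathbb P(\mathcal E)\to0$.

*Step 1: The revealing process.* For $l\notin X$ we have $|h_l|=|(Hh)_l|\le\mu$. Put

$$P=\lceil3L\rceil,\qquad r=\lceil4\log_2L\rceil,\qquad b_p=2^{-p}\mu,$$

$$I_p=\{l\notin X:\ b_p<|h_l|\le2b_p\},\qquad1\le p\le P.$$

Then $|I_1\cup\dots\cup I_p|\le1/b_p$ and $b_P\le M^{-2}$.

We define a filtration $\mathcal F_i$ and martingales $d(i)$ and $z(i)=Hd(i)$. Initially nothing is revealed and $d(0)=0$. There are $P$ passes, and each visits all $l\notin X$ in increasing order. Suppose that step $i$ visits $l$ in pass $p$.

- We *skip* $l$, and reveal nothing, if $\mathbb P(l\in T\cap I_p\mid\mathcal F_{i-1})>L^{-2}$ or $|z_l(i-1)|>\eta$.
- Otherwise we reveal whether $l\in T\cap I_p$. If so, we reveal $s_l$ and say that $l$ is *recorded*.

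Let $\xi_i=s_l$ if $l$ is recorded at this step, and $\xi_i=0$ otherwise. Set

$$d(i)=d(i-1)+\big(\xi_i-\mathbb E[\xi_i\mid\mathcal F_{i-1}]\big)e_l .$$

In addition, the whole set $I_p$ is *announced* just after pass $\min(p+r,P)$. Announcements do not change $d$.

Write $d,z$ for the final values and $R$ for the recorded set. Each index is recorded at most once, and the first skipping rule gives

$$\|d-s_R\|_\infty\le PL^{-2}=o(1).\tag{9}$$

*Step 2: Martingale estimates.* Fix $j$ and a unit $\omega$, and let $x_i=\operatorname{Re}(\omega H_{jl}\xi_i)$ with conditional mean $\bar x_i$. Then $|x_i|\le\mu$ and $\sum_ix_i^2\le v_j(s)$. For $|x|\le1/2$ we have $\ln(1+x)\ge x-x^2/2-|x|^3$. Hence, for $0<t=O(\lambda)$,

$$\mathbb E\Big[e^{t(x_i-\bar x_i)-(1+2t\mu)t^2x_i^2/2}\,\Big|\,\mathcal F_{i-1}\Big]\le e^{-t\bar x_i}(1+t\bar x_i)\le1 .$$

Let $v=\tau^2/(2\lambda)$ if $j\notin X$ and $v=C/\lambda$ if $j\in X$. In both cases $v_j(s)\le v$ surely. For a stopping time $\rho$, put $Z_j=\max_{i\ge\rho}|z_j(i)-z_j(\rho)|$.

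Fix $a>0$. Apply the maximal inequality to the resulting exponential supermartingale, with $t=a/v$, in $\lceil\lambda\rceil$ equally spaced directions $\omega$. Integrating the tail gives

$$\mathbb P(Z_j>a\mid\mathcal F_\rho)+\mathbb E[(Z_j-a)_+\mid\mathcal F_\rho]\le e^{-(1-o(1))a^2/(2v)} .\tag{10}$$

Orthogonality of the increments and (6) also give

$$\mathbb E\big[|z_j-z_j(\rho)|^2\mid\mathcal F_\rho\big]\le C/\lambda .\tag{11}$$

Let $z_j^*(p)$ be the maximum of $|z_j(i)|$ through pass $p$. At most $1/b_p$ indices have been recorded by then. Orthogonality, (5) and Doob's inequality imply

$$\sum_j\mathbb P\big(z_j^*(p)>\eta/3\big)\le Ce^\lambda/b_p .$$

Apply (10) at the first time that $|z_j|$ exceeds $\eta/3$. Its value then is at most $\eta/2$, because increments are at most $2\mu$. The choices $a=\eta/2$ and $a=\tau+\eta/2$ yield a constant $c_0\in(0,1/2)$ such that

$$\sum_{j\notin X}\mathbb P\big(z_j^*(p)>\eta\big)\le e^{(1-c_0)\lambda}/b_p,\tag{12}$$

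$$\sum_{j\notin X}\mathbb E\big(z_j^*(p)-\tau-\eta\big)_+\le e^{-c_0\lambda}/b_p .\tag{13}$$

*Step 3: Little mass is skipped.* Let $B_p$ be the set skipped in pass $p$. The conditional probabilities in that pass have expected sum $\mathbb E|T\cap I_p|\le1/b_p$. Together with (12), this gives

$$\mathbb E|B_p|\le(L^2+e^{(1-c_0)\lambda})/b_p .$$

Therefore, with probability $1-o(1)$,

$$|B_p|\le e^{(1-c_0/2)\lambda}/b_p\quad\text{for all }p.\tag{14}$$

Fix $p$ and put $k_0=1/(b_pL^2)$. Let $R_p$ be the set recorded through pass $p$. The transcript through this pass determines $B_p$. It is itself determined by the announcements so far, the set $R_p$, and the pass and value of each element of $R_p$.

At most $k_0/L^2$ indices have been announced, so there are at most $(MP+1)^{k_0/L^2}\le e^{k_0}$ possible announcements. The set $R_p$ lies in one of the at most $e^{k_0}$ containers of Lemma 1. Each of its elements has at most $L^4$ possible labels. Summing over all transcripts of positive probability, we obtain

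$$\sum(\delta L^{-13})^{|R_p|}\le e^{2k_0}(1+\delta L^{-9})^{L^7e^\lambda/b_p}\le e^{3k_0}.\tag{15}$$

Fix a transcript whose set $B_p$ obeys (14), so that $R_p$ and $B_p$ are now deterministic. Let $k=\lceil\eta|R_p|+k_0\rceil$. Independence of the elements of $T$ gives

$$
\begin{aligned}
\mathbb P\big(R_p\subset T,\ |T\cap(B_p\setminus R_p)|\ge k\big)
&\le\delta^{|R_p|}(e\delta|B_p|/k_0)^k\\
&\le\delta^{|R_p|}e^{-c_0\lambda k/4}\\
&\le(\delta L^{-13})^{|R_p|}e^{-4k_0}.
\end{aligned}
$$

By (15), the sum of these probabilities is at most $e^{-k_0}$, which is negligible.

An unrecorded element of $T\cap I_p$ must lie in $B_p\setminus R_p$. Thus, with probability $1-o(1)$, there are at most $\eta|R_p|+1/(b_pL^2)$ such elements for every $p$. Moreover,

$$\sum_p2b_p|R_p|\le4\sum_{l\in R}|h_l|\le4 .$$

The elements of $T$ in no $I_p$ have total mass at most $1/M$. Consequently,

$$\mathbb E\|h_{T\setminus R}\|_1\le4\eta+o(1).\tag{16}$$

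*Step 4: Conclusion.* Since $Hh=-h$, we have $\langle d,h\rangle=-\langle z,h\rangle$. By (9),

$$|\langle s,h\rangle|\le\|h_{T\setminus R}\|_1+\sum_j|h_j||z_j|+o(1).\tag{17}$$

We bound the expectation of the sum. By (10) with $\rho=0$ and $a=\eta$, the indices in $X$ contribute at most

$$\mathbb E\max_{j\in X}|z_j|\le\eta+|X|e^{-c\lambda}=\eta+o(1).$$

The indices outside $X$ and outside every $I_p$ contribute $o(1)$, by (11) and $b_P\le M^{-2}$.

For $j\in I_p$, let $\rho_j$ be the first time that $j$ is recorded or announced. For any other $j$, let it be the final time. This is a stopping time, and $p$ is known at time $\rho_j$. Since $b_p<|h_j|\le2b_p$, (11) gives

$$\mathbb E\sum_p\sum_{j\in I_p}|h_j|\,|z_j-z_j(\rho_j)|\le2\sqrt{C/\lambda}=o(1).$$

If $j$ is recorded, the second skipping rule gives $|z_j(\rho_j)|\le\eta+2\mu$. Otherwise, with $p'=\min(p+r,P)$,

$$|z_j(\rho_j)|\le\tau+\eta+\big(z_j^*(p')-\tau-\eta\big)_+ .$$

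By (13), the expected contribution of the last terms is at most

$$\sum_p2b_p\,e^{-c_0\lambda}/b_{p'}\le2P\,2^re^{-c_0\lambda}=o(1).$$

Altogether,

$$\mathbb E\sum_j|h_j||z_j|\le\tau\,\mathbb E\|h_{T^c}\|_1+\tau\,\mathbb E\|h_{T\setminus R}\|_1+2\eta+o(1).$$

Combining this with (16) and (17) proves (8). ∎

## APPENDIX B. PROOF OF THEOREM 1

### A. Recovery

Let $K\le\kappa K^*$ and fix $\kappa'>\kappa$. A uniform $K$-set can be coupled to lie, with probability tending to one, inside the random set of Appendix A with parameter $\kappa'$. This uses $K^*\to\infty$ and $K|X|/M\to0$. Both (6) and (7) pass to subsets.

For part (a), (6) gives $v_j(s)\le(\kappa'+o(1))/\lambda$ for all $j\notin X$ and all phases on $T$. Apply (7) with any $\tau>\sqrt{2\kappa'}$, taking for $s$ the phases of $h_T$. Since $\kappa'-\kappa$ and the error in (7) can be arbitrarily small, (3) follows.

For part (b), use the identity

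$$v_j(s)=\frac12\sum_{l\in T}|H_{jl}|^2+\frac12\Big|\sum_{l\in T}H_{jl}^2s_l^2\Big| .$$

The second sum has mean zero. By Bernstein's inequality, it is negligible for all $j$ with probability tending to one. Thus (7) holds for any $\tau>\sqrt{\kappa'}$. Also, (3) gives $\|h\|_1\le C\|h_{T^c}\|_1$ on the kernel.

In both cases of recovery we conclude that, for all $h\in\ker\Phi$,

$$\|u+h\|_1\ge\|u\|_1-|\langle s,h\rangle|+\|h_{T^c}\|_1\ge\|u\|_1+c\|h\|_1 .$$

Write $\hat u-u=h+w$ with $h\in\ker\Phi$ and $w\perp\ker\Phi$. Regularity gives $\|w\|_1\le\sqrt M\|w\|_2\le3\sqrt m\,\sigma$. Since $\|\hat u\|_1\le\|u\|_1$, we have $c\|h\|_1\le\|w\|_1$. This proves both exact and stable recovery.

### B. Failure

Define $\|y\|_\Phi=\min\{\|w\|_1:\Phi w=y\}$. The least-squares solution shows that $\|y\|_\Phi\le2\sqrt m\|y\|_2$.

It suffices to prove $\|\Phi s\|_\Phi<K$. Indeed, if $\Phi w=\Phi s$ and $\|w\|_1<K$, then $u+\theta(w-s)$ is feasible and has smaller norm than $u$ for small $\theta>0$. We construct a cheap representation using truncated likelihood ratios, as in soft-covering arguments [18].

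In part (b), identify $\mathbb C^m$ with $\mathbb R^D$ for $D=2m$, and let $\Omega=\{\pm1,\pm\mathrm i\}$. In part (c), let $D=m$ and $\Omega=\{\pm1\}$. Inner products below are real. By the triangle inequality, we may assume $K=\lceil(1+\varepsilon)D/(2\lambda)\rceil$.

Let $\xi_1,\dots,\xi_K$ be independent copies of $s_l\phi_l$, with $l$ uniform outside $X$. Their sum can be coupled with $\Phi s$ so that only $o(K)$ terms differ in expectation.

Let $a$ range over the atoms $\omega\phi_j$ with $\omega\in\Omega$ and $j\notin X$, and write $\operatorname{av}_a$ for the average. A uniform atom and $\xi_i$ both have mean zero and covariance $(I+E)/D$ with $\|E\|$ negligible.

Fix $\eta>0$ with $(1-2\eta)(1+\varepsilon)>1$. Define $t=O(\lambda)$ and $\Pi$ by

$$\frac{t^2K}{2D}=(1-2\eta)\lambda,\qquad\Pi=e^{(1-\eta)\lambda}.$$

Then $D/t\le(1-c)K$. Put $x_a(\xi)=\langle a,\xi\rangle$ if $a$ and $\xi$ come from different columns, and $x_a(\xi)=0$ otherwise. This variable has mean zero, modulus at most $\mu$, and variance $(1+o(1))/D$. Hence

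$$\pi_a(k)=\prod_{i\le k}\big(1+tx_a(\xi_i)\big)$$

is a positive martingale of mean one. Let $\rho_a$ be the first time it exceeds $\Pi$, and put $\tilde\pi_a(k)=\pi_a(k)\mathbf 1\{\rho_a>k\}$. Optional stopping and Taylor's formula give, for $k\le K$,

$$1-\mathbb E\tilde\pi_a(k)\le\Pi^{-\eta}\,\mathbb E\pi_a(K)^{1+\eta}\le e^{-(2\eta^3-o(1))\lambda}.\tag{18}$$

If $a,a'$ come from different columns, then $D\,\mathbb Ex_ax_{a'}$ is negligible. Therefore $\mathbb E\tilde\pi_a\tilde\pi_{a'}\le\mathbb E\pi_a\pi_{a'}$ exceeds one by at most a negligible amount. With (18), we obtain

$$\mathbb E(\tilde\pi_a-1)(\tilde\pi_{a'}-1)\le\nu$$

for a negligible $\nu>0$. For atoms from the same column, this expectation is at most $\Pi+1$.

Define $W_k=D\operatorname{av}_a\tilde\pi_a(k)\,aa^{\mathsf T}$. The operator norm of $W_0-I$ is negligible, and

$$
\begin{aligned}
\frac1D\,\mathbb E\|W_k-W_0\|_F^2
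&=D\operatorname{av}_{a,a'}\langle a,a'\rangle^2\,\mathbb E(\tilde\pi_a-1)(\tilde\pi_{a'}-1)\\
&\le C\nu+CD\Pi/M,
\end{aligned}\tag{19}
$$

which is negligible. Now consider the martingale

$$Y_k=\frac Dt\operatorname{av}_a\pi_a(k\wedge\rho_a)\,a .$$

It satisfies $Y_0=0$ and $\mathbb E\|Y_K\|_\Phi\le D/t$. Its increment $Y_{k+1}-Y_k$ equals $W_k\xi_{k+1}$, up to terms from the column of $\xi_{k+1}$. Those terms have total norm at most $CD\Pi/M$.

By (19), the martingale differences $Y_{k+1}-Y_k-\xi_{k+1}$ have negligible mean square. Thus $K^{-1}\mathbb E\|Y_K-\sum_i\xi_i\|_2^2$ is negligible. Since $m\le2\lambda K$, it follows that

$$\mathbb E\Big\|\sum_i\xi_i\Big\|_\Phi\le D/t+o(K)\le(1-c+o(1))K .$$

Changing one $\xi_i$ changes this norm by at most $2$. The bounded differences inequality and the coupling give $\|\Phi s\|_\Phi<K$ with probability tending to one. ∎

## APPENDIX C. PROOF OF THEOREM 2

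Index the columns by the multiplicative characters $\chi$ of $\mathbb F_q^*$. Then

$$\Phi_{a,\chi}=\sqrt{\frac q{mM}}\;t_\chi(a),\qquad t_\chi(a)=\frac1{\sqrt q}\sum_{x\ne0}\chi(x)\psi(x^3+ax).$$

Note that $\overline{t_\chi}=t_{\bar\chi}$. Weil's bound gives $|t_\chi|\le3$, so every column has norm at most $4$. Distinct rows of $S$ have inner product $-1$, so $\|\frac mM\Phi\Phi^*-I\|\le m/M$. Only condition 2 of Definition 1 remains.

Parseval's identity gives $\sum_a\overline{t_\chi(a)}t_{\chi'}(a)=M\mathbf 1\{\chi=\chi'\}$. Hence $\mathbb E\,\Phi^*\Phi=I$ for a uniformly random $\mathcal A$. Hoeffding's inequality for sampling without replacement bounds all entries of $\Phi^*\Phi-I$ by $C\sqrt{L/m}$, with probability tending to one. This proves part 2.

### A. Independence of the Columns

For part 1, we use Katz's monodromy method for sums of products [19], [20].

*Lemma 2:* There is an absolute constant $D_0$ with the following property. Let $\chi$ have order greater than $D_0$, and let $f$ be one of $t_\chi$, $t_\chi^2$ and $|t_\chi|^2-1$. If $\chi_1,\dots,\chi_k\notin\{\chi,\bar\chi\}$, then

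$$\Big|\sum_{a\in\mathbb F_q}f(a)\prod_{i=1}^kt_{\chi_i}(a)\Big|\le C_k\sqrt q .$$

*Proof:* We use two standard facts about $\ell$-adic sheaves.

First, by the theory of the Fourier transform and stationary phase [19, Ch. 7], [21], for nontrivial $\chi$ the function $-t_\chi$ is the trace function of a sheaf $\mathcal G_\chi$ on $\mathbb A^1$. This sheaf is lisse, geometrically irreducible, of rank three, and pure of weight zero. Its inertia representation at infinity is $\mathcal L_{\bar\chi}\oplus W$, where $\mathcal L_{\bar\chi}$ is the tame Kummer character and $W$ has rank two and slope $3/2$.

For trivial $\chi$, adding the term $x=0$ gives instead a lisse pure sheaf of rank two and slope $3/2$. This modification changes our sum by $O_k(\sqrt q)$.

Second, by Deligne [22], the geometric monodromy group of a lisse pure sheaf has semisimple identity component. If a lisse sheaf of weight zero on $\mathbb A^1$ has no geometric invariants, the sum of its traces has modulus at most $(\operatorname{Swan}_\infty-\operatorname{rank})\sqrt q$.

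*Local monodromy.* Let $\chi$ be nontrivial. A rank-one inertia representation has integer slope, so $W$ is irreducible. It stays irreducible under wild inertia. Otherwise wild inertia would act by scalars or have two eigenlines, and the tame quotient, being procyclic of odd order, would preserve a line.

The image of wild inertia in $\mathrm{PGL}(W)$ is therefore a dihedral $2$-group. Its normalizer is $S_4$ or a $2$-group. Fix an inertia element $\gamma$ of pro-odd order that generates the tame quotient. Then $\gamma^3$ is scalar on $W$.

The determinant of $\mathcal G_\chi$ has $2$-power order geometrically, since $\mathbb A^1$ has no nontrivial connected étale cyclic cover of odd degree. So $\det\gamma=1$. Put $\zeta=\mathcal L_\chi(\gamma)$. It follows that $\gamma^6$ has eigenvalues

$$\zeta^{-6},\quad\zeta^3,\quad\zeta^3 .\tag{20}$$

Since $n$ is odd, $3\nmid M$. Thus $\zeta^9$ determines $\chi$ and has the same order as $\chi$.

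*Global monodromy.* The monodromy group $G$ of $\mathcal G_\chi$ is primitive. Suppose instead that it permutes three independent lines transitively. The corresponding permutation sheaf lies in $\operatorname{End}\mathcal G_\chi$, so its slopes are at most $3/2$. Wild inertia acts through a group of order at most two, so at most one slope is nonzero. The associated connected cover of $\mathbb A^1$ then has Euler characteristic $3-\operatorname{Swan}_\infty>1$, which is impossible for an affine curve.

By Clifford's theorem, the identity component $G^0$ is now trivial or irreducible. If it is trivial, Jordan's theorem and primitivity bound the order of $G$ modulo scalars by an absolute constant. This contradicts (20) when the order of $\chi$ exceeds a suitable $D_0$.

Otherwise $G^0$ is $\mathrm{SO}_3$ or $\mathrm{SL}_3$. An element normalizing $\mathrm{SO}_3$ has eigenvalues proportional to $x,1,x^{-1}$. If two coincide, all their ratios are $\pm1$, again contradicting (20). Hence $G^0=\mathrm{SL}_3$.

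*Independence.* Consider the monodromy of $\mathcal G_\chi\oplus\bigoplus_i\mathcal G_{\chi_i}$. Its Lie algebra has a unique simple ideal $\mathfrak a\cong\mathfrak{sl}_3$ that acts nontrivially on $\mathcal G_\chi$. By uniqueness, the full group normalizes $\mathfrak a$.

Suppose that $\mathfrak a$ acts nontrivially on some $\mathcal G_{\chi_i}$. That sheaf then has rank three, and the traceless endomorphisms of both sheaves are isomorphic to $\mathfrak a$ as monodromy representations. Comparing the eigenvalues of $\gamma^6$ gives $\zeta_i^9=\zeta^{\pm9}$. Thus $\chi_i\in\{\chi,\bar\chi\}$, which is excluded.

So $\mathfrak a$ acts trivially on every $\mathcal G_{\chi_i}$. The three choices of $f$ correspond to the standard representation of $\mathfrak{sl}_3$, its tensor square, and its adjoint representation. None has an invariant vector. The sheaf of the whole product therefore has no geometric invariants. Its rank is at most $3^{k+2}$ and its slopes are at most $3/2$, so Deligne's bound applies. ∎

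### B. Counting the Exceptional Columns

Choose a negligible $\mu$ decreasing so slowly that

$$\ln(1/\mu)=o(\lambda),\qquad\ln(1/\mu)=o\big(\ln(m/\sqrt M)\big).$$

The hypotheses of part 1 permit this choice. For a pair of characters, put $f_{\chi\chi'}=\overline{t_\chi}\,t_{\chi'}-\mathbf 1\{\chi=\chi'\}$. Then

$$(\Phi^*\Phi-I)_{\chi\chi'}=\frac1m\sum_{a\in\mathcal A}f_{\chi\chi'}(a)+O(1/M).$$

Call the pair *bad* if this average has modulus greater than $\mu/2$. Let $X$ consist of all characters that occur in bad pairs. Condition 2 of Definition 1 then holds, and it remains to bound $|X|$.

Group the characters into classes $\{\chi,\bar\chi\}$. Choose a minimal collection of bad pairs that covers all classes meeting $X$. It has at least $|X|/4$ members. By minimality, each member has a *private* class, which occurs in no other member. Discard the members whose chosen private class has order at most $D_0$. There are at most $D_0^2$ of them.

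Let $f_1,\dots,f_N$ be the functions of the remaining pairs. Choose unit coefficients $\omega_i$ so that $f=\sum_i\omega_if_i$ has average at least $N\mu/2$ on $\mathcal A$.

Fix $k$ and expand $\sum_{a\in\mathbb F_q}|f(a)|^{2k}$. A term in which some index occurs exactly once is $O_k(\sqrt q)$, by Lemma 2 applied to its private class. There are $O_k(N^k)$ other terms, each of size $O_k(q)$. Hölder's inequality gives

$$m(N\mu/2)^{2k}\le C_k\big(qN^k+\sqrt q\,N^{2k}\big).$$

Since $m\mu^{2k}/\sqrt q\to\infty$, the last term can be absorbed on the left. Therefore

$$N\le C_k\,\mu^{-2}(q/m)^{1/k}=e^{\lambda/k+o(\lambda)}.$$

This holds for every fixed $k$, uniformly in $\mathcal A$. Hence $|X|\le4(N+D_0^2)=e^{o(\lambda)}$, and $\Phi$ is regular. ∎
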